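# On Relative Loss Bounds for Clipping to an Unknown Convex Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Forster observed that a learner who does not know the range of real outcomes can clip its predictions at the largest magnitude seen so far, and loses only a constant against a learner who knows the range. We ask what the same ignorance costs for outcomes in $\mathbb R^d$, where clipping means projecting onto a convex set that contains all outcomes. For $d\ge2$, clipping to the convex hull of the past outcomes can cost a constant in every trial. We determine the optimal cost over $T$ trials in every dimension, up to a factor $\ln^4T$. It is bounded on the line, unbounded but polylogarithmic in the plane, and of order $T^{(2d-5)/(2d-3)}$ for $d\ge3$. For every $d\ge2$ this improves the general bounds of on-line nonparametric regression by a power of $T$.

## 1 Introduction

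Suppose that an on-line regression algorithm predicts vectors and is charged the square loss. If all outcomes are known to lie in a closed convex set $K$, each raw prediction $p$ should be replaced by $\operatorname{clip}(p,K)$, the point of $K$ nearest to $p$. This never increases the loss, and it can save a constant in every trial. How much of the saving can be obtained without knowing $K$?

Let $B$ be the Euclidean unit ball of $\mathbb R^d$. We study the following game between *Learner* and *Nature*:

FOR $t=1,2,\dots,T$
  Nature reveals a raw prediction $p_t\in B$
  Learner announces $\hat y_t\in\mathbb R^d$
  Nature reveals an outcome $y_t\in B$
END FOR

The experts are the compact convex sets $K\subseteq B$, and the losses are
$$L_T(\text{Learner}):=\sum_{t=1}^T|y_t-\hat y_t|^2,\qquad L_T(K):=\sum_{t=1}^T|y_t-\operatorname{clip}(p_t,K)|^2 .$$
Learner knows $T$. Let $V_d(T)$ be the minimax value of the *relative loss*
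$$L_T(\text{Learner})-\inf_{K\ni y_1,\dots,y_T}L_T(K).\tag{1}$$
This value is nondecreasing in $T$, since Nature can append trials with $p_t=y_t=y_1$. The rates are the same if the only expert is the convex hull of all outcomes. Indeed, Nature can append $T$ trials in which raw prediction and outcome both equal $\operatorname{clip}(p_t,K)$, and then the hull has loss $L_T(K)$.

Some notation is needed. Constants $c,C>0$, and those hidden in $O(\cdot)$ and $\lesssim$, depend only on $d$. We take $T$ large and put $\lambda:=\ln T$. A convex body is a compact convex set with nonempty interior. When $K$ is fixed, we write
$$\Pi x:=\operatorname{clip}(x,K),\qquad \rho(x):=|x-\Pi x|,\qquad \nu(x):=\frac{x-\Pi x}{\rho(x)}\quad(x\notin K),$$
and $q_t:=\Pi p_t$. The *depth* of $x$ in the unit direction $n$ is
$$\delta_n(x):=\max_{y\in K}n\cdot y-n\cdot x .$$
Standard facts about convex sets can be found in [12]. For $K\subseteq K'\subseteq K+\varepsilon B$, $K\subseteq 2B$ and $p\in B$ we have
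$$|\operatorname{clip}(p,K)-\operatorname{clip}(p,K')|^2\le \operatorname{dist}(p,K)^2-\operatorname{dist}(p,K')^2\le6\varepsilon .\tag{2}$$

For real outcomes and symmetric intervals, Forster [6, Theorem 2] proved that clipping at the largest past $|y_s|$ costs at most $\max_t y_t^2$. Clipping to an interval or a ball of adaptively chosen radius has since become a common tool [5, 8, 10]. The question of an unknown *shape* does not seem to have been considered. Convex sets have been estimated from noisy values of their support functions [9], but there the noise is unrelated to the set.

The best available upper bounds on (1) come from nonparametric regression. Bronshtein [2] showed that the convex subsets of a ball have Hausdorff $\varepsilon$-nets of logarithmic size $O(\varepsilon^{(1-d)/2})$. By (2), the clipping maps have entropy $O(\varepsilon^{1-d})$ in the supremum norm. The results of Rakhlin and Sridharan [11], or for $d=2$ the algorithm of Gaillard and Gerchinovitz [7], can then be applied to each coordinate. This gives the middle column below.

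| dimension | bound from [2, 7, 11] | $V_d(T)$, up to a factor $\ln^4T$ |
|---|---|---|
| $2$ | $T^{1/3}$ | $\ln T$ |
| $3$ | $T^{1/2}\ln T$ | $T^{1/3}$ |
| $d\ge4$ | $T^{(d-2)/(d-1)}$ | $T^{(2d-5)/(2d-3)}$ |

The last column is our result. The lower bounds are Theorem 2, and the upper bounds are Theorems 3 and 4.

The improvement comes from the requirement that $K$ contains the outcomes. To profit from a small shift of $\Pi p$, Nature needs outcomes of large variance whose mean is close to the boundary of $K$. Such outcomes exist only where $K$ is nearly flat, and a nearly flat piece of boundary allows few independent shifts. Lemmas 2 and 3 make this quantitative.

## 2 Empirical Clipping and Lower Bounds

The direct analogue of Forster's rule is *empirical clipping*: $\hat y_1=0$ and $\hat y_t=\operatorname{clip}(p_t,\operatorname{conv}\{y_1,\dots,y_{t-1}\})$. It works only on the line, where part (a) below is Forster's argument for two-sided intervals. Part (c) explains why our protocol bounds the raw predictions.

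**Theorem 1.**

*(a) For $d=1$, empirical clipping has relative loss at most $5$.*

*(b) For $d\ge2$, its relative loss can be at least $(T-3)/2$.*

*(c) For $d\ge2$, if arbitrary $p_t\in\mathbb R^d$ are allowed, every strategy has relative loss at least $7T/64$ on some sequence.*

*Proof.* (a) The first trial costs at most $1$. Later, Learner does worse than $K$ only if $\hat y_t$ is an endpoint of the empirical interval and $y_t$ lies beyond it. The loss is then the square of the growth of that interval. The growths sum to at most $2$.

For (b) and (c) it suffices to work in a plane.

(b) In trials $1$, $2$ and $T$, let $p_t=y_t$ be $(0,0)$, $(1,0)$ and $(\frac12,\frac12)$. In all other trials let $p_t=(0,1)$ and $y_t=(1,0)$. There Learner predicts $(0,0)$ and loses $1$, while the final hull predicts $(\frac12,\frac12)$ and loses $\frac12$.

(c) Take independent fair signs $\sigma_t$ and $y_t=(\sigma_t/2,-1/4)$. Learner's expected loss is at least $T/4$. Put $s_1=0$, $s_{t+1}=s_t+2^{-t-2}\sigma_t$, $s=s_{T+1}$ and
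$$K=\{(u,v):|u|\le\tfrac12,\ -\tfrac14\le v\le su\}.$$
Then $s-s_t$ has the sign $\sigma_t$. For $R$ large enough, $K$ therefore clips $p_t=R(-s_t,1)$ to the corner $(\sigma_t/2,s\sigma_t/2)$, which loses at most $9/64$. □

With bounded raw predictions, no strategy keeps the relative loss bounded once $d\geq2$.

**Theorem 2.** *We have $V_2(T)\ge c\ln T$, and $V_d(T)\ge c\,T^{(2d-5)/(2d-3)}$ for $d\ge3$.*

*Proof.* Again the $\sigma_t$ are independent fair signs.

*The plane.* Write $n(\phi)=(\cos\phi,\sin\phi)$, $\tau(\phi)=n'(\phi)$ and $K_\phi=\{y\in B:n(\phi)\cdot y\le0\}$. Phase $j=0,1,\dots$ has $N=16^j$ trials. It starts with an interval of angles with centre $\phi_j$ and half-width $\omega=4^{-j}/64$. Nature plays
$$p_t=n(\phi_j),\qquad y_t=\tfrac12\sigma_t\tau(\phi_j)-\omega\, n(\phi_j).$$
For $|\theta|\le\omega$, the set $K_{\phi_j+\theta}$ contains $y_t$. It clips $p_t$ to a point $q$ with $|q|\le\omega$ and $q\cdot\tau(\phi_j)=-\sin\theta\cos\theta$. Its loss in the phase is thus at most
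$$N/4+\sin\theta\cos\theta\sum_t\sigma_t+4N\omega^2 .$$
For the next phase, keep the angles with $\omega/2\le|\theta|\le\omega$ and with the sign of $\theta$ opposite to that of $\sum_t\sigma_t$ (either sign if the sum is zero). Since $E|\sum_t\sigma_t|\ge\sqrt N/2$, an angle that survives all phases has expected loss at most $N/4-\frac1{512}+\frac1{1024}$ in this phase. Learner's expected loss is at least $N/4$, and $c\ln T$ phases fit into $T$ trials.

*Dimension $d\ge3$.* Let $\varepsilon=cT^{-2/(2d-3)}$ with $c$ small, and let $\gamma=\sqrt\varepsilon/4$. The band $\{n:|n|=1,\ |n\cdot e_1|\le\gamma\}$ has area of order $\gamma$. It therefore contains $T$ points $n_1,\dots,n_T$ at mutual distances at least $10\varepsilon$. With $\tau_t=e_1-(e_1\cdot n_t)n_t$, put
$$p_t=n_t,\qquad y_t=(\tfrac12-2\gamma)n_t+\tfrac12\sigma_t\tau_t,\qquad q_t=\tfrac12n_t+\varepsilon\sigma_t\tau_t .$$
Let $K\subseteq B$ be the convex hull of all $y_t$ and $q_t$.

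We check that $q_t=\operatorname{clip}(p_t,K)$. Let $v_t=2(p_t-q_t)=n_t-2\varepsilon\sigma_t\tau_t$. For $s\ne t$ and $\Delta=|n_s-n_t|\ge10\varepsilon$, we have $|n_t\cdot\tau_s|\le\Delta$, and so
$$v_t\cdot(q_s-q_t)\le-\Delta^2/4+2\varepsilon\Delta+4\varepsilon^2\le0 .$$
For every $s$ we also have $|n_t\cdot\tau_s|\le2\gamma$, and so
$$v_t\cdot y_s\le\tfrac12-\gamma+2\varepsilon\le\tfrac12-2\varepsilon^2\le v_t\cdot q_t .$$
Hence $q_t$ maximizes $v_t\cdot y$ on $K$, as required.

In trial $t$, Learner's expected loss is at least $|\tau_t|^2/4$, and $K$ loses $4\gamma^2+(\frac12-\varepsilon)^2|\tau_t|^2$. The difference is $(\varepsilon-\varepsilon^2)|\tau_t|^2-\varepsilon/4\ge\varepsilon/2$. Thus $V_d(T)\ge T\varepsilon/2$. □

If the experts did not have to contain the outcomes, we could use a band of constant width, $y_t=\frac12(n_t+\sigma_t\tau_t)$ and $K=\operatorname{conv}\{q_t\}$. This gives the lower bound $cT^{(d-2)/(d-1)}$ for $d\geq3$. So the exponents in the middle column of the table cannot be improved for these $d$ by studying the clipping maps alone.

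## 3 Clipping in the Plane

We begin with two lemmas that hold in every dimension. The first is the usual minimax duality for on-line prediction [1, 11].

In a *random play* on $Y\subseteq B$, Nature selects $p_t$ and a finitely supported distribution $P_t$ on $Y$, both depending on the earlier outcomes, and draws $y_t$ from $P_t$. We write $\mu_t$ for the mean of $P_t$ and $\xi_t:=y_t-\mu_t$.

**Lemma 1.** *Let $\Phi$ be a bounded function of $(p_t,y_t)_{t\le T}$. Learner has a strategy with predictions in $B$ such that, whenever all outcomes lie in $Y$,*
$$L_T(\text{Learner})-\Phi\le\sup E\Big[\sum_t|\xi_t|^2-\Phi\Big],$$
*where the supremum is over the random plays on $Y$.*

*Proof.* For a bounded function $G$ on $Y$, the expression $E_P[|y-\hat y|^2+G(y)]$ is affine in $P$, and is convex and continuous in $\hat y\in B$. By the minimax theorem,
$$\min_{\hat y\in B}\sup_{y\in Y}\big(|y-\hat y|^2+G(y)\big)=\sup_PE_P\big[|y-E_Py|^2+G(y)\big].$$
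Apply this for $t=T,T-1,\dots,1$. □

We use Lemma 1 together with the identity
$$\sum_t|\xi_t|^2-L_T(K)=\sum_t\big(2\,\xi_t\cdot(q_t-\mu_t)-|q_t-\mu_t|^2\big).\tag{3}$$

The second lemma bounds the extent of shallow caps of $K$ by the derivative of a map of logarithmic size. Such a derivative may be large at some points, but it is small on average. The map is built from exponential tilts of the uniform distribution on $K$, which also underlie the entropic barrier of Bubeck and Eldan [3].

**Lemma 2.** *Let $K\subseteq2B$ be a convex body and $0<\beta\le\frac12$. There is a smooth map $g:\mathbb R^d\to\mathbb R^d$ with symmetric Jacobian $M\succeq I$ such that, for all unit vectors $n$, we have $|g(n)|\lesssim\ln(1/\beta)$ and*
$$(v\cdot(y-y'))^2\le\big(\beta+\delta_n(y)+\delta_n(y')\big)\,v^\top M(n)v\qquad(y,y'\in K,\ v\in\mathbb R^d).$$

*Proof.* Let $g_b(n)$ be the mean of the distribution on $K$ with density proportional to $e^{n\cdot y/b}$. The Jacobian of $g_b$ is the covariance matrix of this distribution divided by $b$.

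Fix a unit vector $n$ and let $K(b)=\{y\in K:\delta_n(y)\le b\}$. The homothety of ratio $1/j$ about a point of $K$ of depth $0$ maps $K(jb)$ into $K(b)$. Hence
$$\int_Ke^{-\delta_n(y)/b}dy\le\sum_{j\ge1}e^{1-j}j^d\operatorname{vol}K(b)\lesssim\operatorname{vol}K(b).$$
So the tilted distribution dominates a constant multiple of the uniform distribution on $K(b)$.

Suppose that $v\cdot y$ ranges over an interval of length $\omega$ on $K(b)$. Shrink $K(b)$ by the factor $1/3$ towards a minimizer of $v\cdot y$, and also towards a maximizer. Each copy has probability at least $c$, and the values of $v\cdot y$ on the two copies differ by at least $\omega/3$. Therefore $\omega^2\lesssim b\,v^\top Dg_b(n)v$.

Put $g(n)=n+C\sum_bg_b(n)$, where $b$ runs over the powers of two in $[\beta,16]$. For given $y,y'$, use the least such $b$ with $b\ge\beta+\delta_n(y)+\delta_n(y')$. □

**Theorem 3.** $V_2(T)\lesssim\ln^4T$.

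*Proof.* Enlarge each $K$ to the convex hull of the squares of the grid $T^{-2}\mathbb Z^2$ that meet it. By (2), this changes $L_T(K)$ by $O(1)$. For each direction there are now only $T^{O(1)}$ possible supporting lines.

Fix a random play on $B$. We show that, with probability at least $1-1/T$, the sum (3) is $O(\lambda^4)$ for all such polygons $K$ that contain the outcomes. Since (3) is always $O(T)$, Lemma 1 then gives the theorem.

*Approximation.* The *scales* are the powers of two in $(\frac1{2T},\frac18]$. For a scale $\varepsilon$, let $N_\varepsilon=\{n(2\pi j\varepsilon):j\in\mathbb Z\}$, and let $K_\varepsilon$ be the polygon on which $\delta_n\ge0$ for all $n\in N_\varepsilon$. For $p\in K_\varepsilon$ put $f_\varepsilon(p)=p$. For other $p\in B$, let $n_\varepsilon(p)$ minimize $\delta_n(p)$ over $N_\varepsilon$, with ties broken by a fixed order, and put
$$f_\varepsilon(p)=p+\delta_n(p)\,n,\qquad n=n_\varepsilon(p).$$

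The depth $\delta_n(p)$ is sublinear in $n$. So if it is at most $-s<0$ at two unit vectors, they are not antipodal, and it is less than $-s$ strictly between them. Its minimum over the circle is $-\rho(p)$, attained at $\nu(p)$. Two facts follow:

- Whether $n_\varepsilon(p)=n$ is decided by the supporting lines at $n$ and at its two neighbours in $N_\varepsilon$.
- The angle between $n_\varepsilon(p)$ and $\nu(p)$ is at most $2\pi\varepsilon$.

As $\delta_n(p)$ is Lipschitz in $n$, we get $|f_\varepsilon-\Pi|\le C_1\varepsilon$ on $B$, where we take $C_1\ge16$.

Say that trial $t$ passes the test at scale $h$ if $|f_h(p_t)-\mu_t|>3C_1h$. No trial passes at $1/8$, and passing at $h$ implies passing at $h/2$. The *level* of a trial is the largest $h$ at which it passes. Having level $h$ is thus decided by the tests at $h$ and $2h$, and it implies
$$2C_1h\le|q_t-\mu_t|\le8C_1h.\tag{4}$$
Trials without a level have $|q_t-\mu_t|\lesssim1/T$ and contribute $O(1)$ to (3). At level $h$ we write
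$$q_t-\mu_t=(f_h(p_t)-\mu_t)+\sum_{\varepsilon<h}(f_\varepsilon-f_{2\varepsilon})(p_t)+O(1/T).\tag{5}$$

*Pieces.* We group the terms of (5) into pieces. A piece of level $h$ consists of a set $I$ of trials of that level, vectors $a_t$ for $t\in I$, a scale $\gamma$ and a direction $n\in N_\gamma$. There are three kinds.

1. For $\gamma<h$, take the trials with $n_\gamma(p_t)=n$, and $a_t=(f_\gamma-f_{2\gamma})(p_t)$. This difference vanishes on $K_\gamma$.
2. For $\gamma=h$, take the trials with $n_h(p_t)=n$, and $a_t=f_h(p_t)-\mu_t$.
3. For $p_t\in K_h$, take $a_t=p_t-\mu_t$ and triangulate $K_h$ as follows. Let $v_j$ be the intersection of the supporting lines with normals $n(2\pi jh)$ and $n(2\pi(j+1)h)$. These are the vertices of $K_h$ in cyclic order, possibly repeated. Use the triangles $v_{2ik}v_{(2i+1)k}v_{(2i+2)k}$ for $k=1,2,4,\dots,1/(4h)$. Their relatively open faces partition $K_h$, and each face defines a piece. Assign it to one triangle having that face, and put $\gamma=\min(kh,\frac18)$ and $n=n(4\pi ikh)$. Then $\delta_n\lesssim\gamma$ at the three vertices, and hence on the face.

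For each triple $(h,\gamma,n)$ there are $O(1)$ pieces. With $\beta:=\max(\gamma,h)$, every piece satisfies
$$|a_t|\lesssim\min(\gamma,h),\qquad \delta_n(q_t)\lesssim\beta\qquad(t\in I).\tag{6}$$

The sequences $a_t\mathbf 1_{t\in I}$ and $-n\mathbf 1_{t\in I}$ have the form $\alpha(p_t,\mu_t)$, where $\alpha$ is determined by the scales and $O(1)$ supporting lines. For the first two kinds this follows from the two facts above: at every coarser scale, only the $O(1)$ directions nearest to $n$ matter. For the third kind, note that $f_h$ and $f_{2h}$ are the identity on $K_h$. So, as $K$ varies, all these functions $\alpha$ lie in a fixed family of size $T^{O(1)}$.

*Concentration.* Write $\alpha_t=\alpha(p_t,\mu_t)$. If $\eta\sup|\alpha|\le\frac14$, then $\prod_t(1+\eta\,\xi_t\cdot\alpha_t)$ has expectation $1$. Use $\ln(1+x)\ge x-x^2$ for $|x|\le\frac12$, Markov's inequality and a union bound. With probability at least $1-1/T$,
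$$\sum_t\xi_t\cdot\alpha_t\le\eta\sum_t(\xi_t\cdot\alpha_t)^2+C\lambda/\eta\tag{7}$$
for all $\alpha$ in the family and all such $\eta$ that are powers of two in $[1/T,T]$.

Assume (7), and consider a piece for a polygon $K$ containing the outcomes. By (4) and (6), $|\delta_n(\mu_t)|\lesssim\beta$ on $I$. Also $0\le\delta_n(y_t)=\delta_n(\mu_t)-n\cdot\xi_t$. Hence $(n\cdot\xi_t)^2\le2|n\cdot\xi_t|\le2\delta_n(y_t)+C\beta$. Applying (7) to $-n\mathbf 1_{t\in I}$ with $\eta=\frac14$ and rearranging gives
$$\sum_{t\in I}\delta_n(y_t)\lesssim|I|\beta+\lambda .$$
Put
$$\Lambda_\beta(n):=1+\max_{y,y'\in K}\frac{|y-y'|^2}{\beta+\delta_n(y)+\delta_n(y')} .$$
Since $|\xi_t|^2\le2|y_t-q_t|^2+Ch^2$, we obtain $\sum_{t\in I}|\xi_t|^2\lesssim\Lambda_\beta(n)(|I|\beta+\lambda)$.

Now apply (7) to $a_t\mathbf 1_{t\in I}$, with $\eta$ within a factor two of $\kappa/(\gamma\Lambda_\beta(n))$. By (6) this is allowed for a small constant $\kappa$, and it gives
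$$\sum_{t\in I}\xi_t\cdot a_t\le C\kappa\,h\min(\gamma,h)\,|I|+C\kappa^{-1}\lambda\,\gamma\Lambda_\beta(n).\tag{8}$$

*Summation.* A trial of level $h$ lies in one piece with $\gamma\ge h$, and in at most one piece for each $\gamma<h$. So the first terms of (8) charge it $O(\kappa h^2)$. By (4), the negative terms of (3) absorb this when $\kappa$ is small.

For the second terms, note that $\Lambda_\beta(n)$ changes by at most a constant factor when $n$ moves by $O(\beta)$. Moreover $(n\cdot(y-y'))^2\le4(\delta_n(y)+\delta_n(y'))$ on $K$, so Lemma 2 gives $\Lambda_\beta(n)\le5+\tau^\top M(n)\tau$ for the unit tangent $\tau$. Since $\gamma\le\beta$, integration by parts yields
$$\sum_{n\in N_\gamma}\gamma\Lambda_\beta(n)\lesssim1+\int_0^{2\pi}\tau(\phi)\cdot\frac{d}{d\phi}g(n(\phi))\,d\phi=1+\int_0^{2\pi}n(\phi)\cdot g(n(\phi))\,d\phi\lesssim\lambda .$$
Each of the $O(\lambda^2)$ pairs $(h,\gamma)$ therefore contributes $O(\lambda^2)$. □

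## 4 Clipping in Three or More Dimensions

Let $d\ge3$, and let $h$ be a power of $1/4$ within a factor $4$ of $T^{-1/(2d-3)}$. The *scales* are now the powers of two in $[h^2,\sqrt h]$.

We approximate $\Pi$ to accuracy $\varepsilon$ by about $\varepsilon^{1-d}$ affine pieces. The main point of the next lemma is the last factor in (9). On average over the pieces, the variance is smaller than the trivial bound $\varepsilon^2$ by this factor.

**Lemma 3.** *There is a set $\mathcal A$ of $T^{O(1)}$ functions $B\to\mathbb R^d$ with the following property. To every convex body $K\subseteq2B$ with smooth boundary and every scale $\varepsilon$ one can assign a function $f_\varepsilon$ such that:*

*(a) $|f_\varepsilon-\Pi|\lesssim\varepsilon$ on $B$. As $K$ varies, $f_\varepsilon$ ranges over at most $\exp(C\varepsilon^{1-d}\lambda^2)$ functions.*

*(b) For $\varepsilon<\sqrt h$, the difference $f_\varepsilon-f_{2\varepsilon}$ is a sum of functions $a\in\mathcal A$ that are nonzero on disjoint sets. There are numbers $c_a\ge\varepsilon^2$ with $\sum_ac_a\lesssim\varepsilon^{3-d}\lambda^2$ such that*
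$$\operatorname{Var}_P(a(p)\cdot y)\le c_a\,\big(h+|E_Py-\Pi p|\big)\tag{9}$$
*for all $p\in B$ and all distributions $P$ on $K+hB$.*

*Proof.* Outside $K$, the function $\rho$ is smooth with gradient $\nu$. Its Hessian $S$ satisfies $0\preceq S\preceq I/\rho$ and $S\nu=0$. Take $g$ and $M$ from Lemma 2 with $\beta=h$, and put
$$W:=\operatorname{div}(g\circ\nu)=\operatorname{tr}(M(\nu)S).$$
Then
$$\operatorname{tr}S\le W,\qquad \|S\|^2\le\operatorname{tr}(SM(\nu)S)\le W/\rho.\tag{10}$$

*Step 1: $W$ is small on average.* For $0<s<s'\lesssim1$ we claim that
$$\int_{s\le\rho\le s'}W\lesssim\lambda\,(s'-s).\tag{11}$$
The projection onto $K+sB$ maps the surface $\{\rho=s'\}$ onto $\{\rho=s\}$. It is $1$-Lipschitz and preserves $\nu$. So the surface integral of a nonnegative function of $\nu$ over $\{\rho=s\}$ is nondecreasing in $s$. Apply this to $C\lambda-g(\nu)\cdot\nu$. The fluxes of $g\circ\nu$ through the outer and the inner surface then differ by at most $C\lambda$ times the difference of their areas. By Steiner's formula that difference is $O(s'-s)$, and the divergence theorem gives (11).

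*Step 2: cells.* We use a Whitney decomposition. Consider the maximal half-open dyadic cubes $Q$ that meet $B$ and whose side $r$ satisfies $\operatorname{dist}(Q,K)\ge20dr$. They are disjoint, they cover $B\setminus K$, and they have $r<1$. Let $Q^*$ be the ball of radius $2dr$ about the centre of $Q$. On $Q^*$ we have $18dr\le\rho\lesssim r$, so $\nu$ varies by less than $1/2$. For fixed $r$, the balls $Q^*$ have bounded overlap and lie in a shell $\{r\le\rho\le Cr\}$ of volume $O(r)$. In particular there are $O(r^{1-d})$ cubes of side $r$.

Fix $Q$, let $\rho_Q$ be the value of $\rho$ at its centre, and put $Z(x)=\Pi x+\rho_Q\nu(x)$. This map is constant along normal rays and $O(1)$-Lipschitz on $Q^*$. Since $\Pi$ and $\mathrm{id}-\Pi$ are $1$-Lipschitz,
$$|\Pi x-\Pi x'|\le|Z(x)-Z(x')|,\qquad \rho_Q|\nu(x)-\nu(x')|\le|Z(x)-Z(x')|.\tag{12}$$

For each scale $\varepsilon\le r$, choose a maximal $\varepsilon$-separated subset of $Z(Q)$. For each of its points $z$ put
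$$G_z:=\{x\in Q^*:|Z(x)-z|\le C_0\varepsilon\}.$$
Here $C_0$ is large enough for the inclusions below, and for $G_z=Q^*$ when $\varepsilon=r$. By separation, the sets $G_z$ of one scale have bounded overlap. Each contains all points $z+s\nu(z)+\varepsilon u$ with $0\le s\le r$ and $u\in B$, so its volume is at least $cr\varepsilon^{d-1}$. Hence there are $O((r/\varepsilon)^{d-1})$ points $z$.

By (12), every $p\in Q$ is within $2\varepsilon$ of one of the lines $z+\mathbb R\nu(z)$. Conversely, let $p\in Q$ be within $4\varepsilon$ of such a line. The nearest point of the line lies in $Q^*$ and on the normal ray through $z$, so $|Z(p)-z|\lesssim\varepsilon$.

Round each line to one from a fixed set of $T^{O(1)}$ lines, changing its distance from any point of $B$ by at most $h^2$. The *tube* of $z$ is the set of points of $Q\cap B$ within $3\varepsilon$ of the rounded line. The tubes cover $Q\cap B$, and the tube of $z$ lies in $G_z$. It meets only $O(1)$ tubes of the same or an adjacent scale.

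Order the tubes of each scale, and let the *cell* of $z$ be its tube minus the earlier tubes. A cell is described by its scale, a cube and $O(1)$ rounded lines, so it belongs to a fixed family of size $T^{O(1)}$. At scale $\varepsilon$ there are $O(\varepsilon^{1-d})$ cells for each of the $O(\lambda)$ sides $r\geq\varepsilon$.

*Step 3: the approximations.* Let $X_z=z+s\nu(z)+\varepsilon U$, where $s$ and $U$ are independent and uniform on $[0,r]$ and on $B$. We average the tangent planes of $\rho$:
$$\ell_z(p):=E\big[\nu(X_z)\cdot(p-\Pi X_z)\big]=E\big[\rho(X_z)+\nu(X_z)\cdot(p-X_z)\big].$$
On the cell of $z$ put $f_\varepsilon(p)=p-\ell_z(p)\nabla\ell_z$. If $p$ lies in no cube of side at least $\varepsilon$, then $\rho(p)\lesssim\varepsilon$ and we put $f_\varepsilon(p)=p$.

For $p,x\in G_z$, (12) gives
$$|\Pi x-\Pi p|\lesssim\varepsilon,\qquad|\nu(x)-\nu(p)|\lesssim\varepsilon/r,\qquad p-\Pi x=\rho(p)\nu(x)+O(\varepsilon).\tag{13}$$
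So $\ell_z(p)=\rho(p)+O(\varepsilon)$ and $\nabla\ell_z=\nu(p)+O(\varepsilon/r)$, whence $|f_\varepsilon-\Pi|\lesssim\varepsilon$.

Finally, round the coefficients of the affine maps $\ell_z\nabla\ell_z$ to multiples of $h^3$. This proves (a). The rounding adds only $O(h^6)=O(\varepsilon^2h)$ to the variance bounds below, so we omit it from the notation.

The functions $a$ in (b) are restrictions of $f_\varepsilon-f_{2\varepsilon}$. If $\varepsilon<r$, we restrict to the intersection of the cell of a point $z$ of scale $\varepsilon$ with the cell of a point $z'$ of scale $2\varepsilon$. If $\varepsilon=r$, we restrict to the cell of $z$. Each $z$ gives $O(1)$ functions, and all of them lie in a fixed set $\mathcal A$ of size $T^{O(1)}$.

*Step 4: variances.* We prove (9) with
$$c_a:=C\Big(\varepsilon^2+\frac{\varepsilon^{3-d}}r\int_{G_z}W\Big).$$
By bounded overlap and (11), these numbers sum to $O(\varepsilon^{3-d}\lambda)$ for each $r$. This gives the asserted bound on $\sum_ac_a$.

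Replacing $y$ by $\Pi y$ moves the mean by at most $h$, and moves $a(p)\cdot y$ by $O(\varepsilon h)$. So we may assume that $P$ is supported on $K$. Fix $p$ with $a(p)\ne0$, and write
$$q=\Pi p,\qquad m=h+|E_Py-q|,\qquad\|v\|_P^2=E_P(v\cdot(y-q))^2 .$$
It suffices to bound $\|a(p)\|_P^2$. For a unit vector $n$ we have $E_P\delta_n(y)\le m+\delta_n(q)$. Lemma 2 and the identity $n\cdot(y-q)=\delta_n(q)-\delta_n(y)$ therefore give
$$\|v\|_P^2\lesssim(m+\delta_n(q))\,v^\top M(n)v,\qquad\|n\|_P^2\lesssim m+\delta_n(q).\tag{14}$$
For $x\in G_z$ we have $\nu(p)\cdot(\Pi x-q)\le0$. By (13) and $\varepsilon^2\le h$,
$$\delta_{\nu(x)}(q)\le(\nu(x)-\nu(p))\cdot(\Pi x-q)\lesssim\varepsilon^2/r\le m/r.\tag{15}$$

Suppose first that $\varepsilon<r$. Construct $X_z$ and $X_{z'}$ from the same $s$ and $U$. Put $D=X_{z'}-X_z$ and $X^\theta=X_z+\theta D$ for $0\le\theta\le1$. Since $|z-z'|\lesssim\varepsilon$, we have $|D|\lesssim\varepsilon$ and $X^\theta\in G_z$. The point $X^\theta$ is the sum of a uniform point on a segment of length at least $r/2$ and an independent uniform point in a ball of radius $(1+\theta)\varepsilon$. Its density is therefore $O(r^{-1}\varepsilon^{1-d})$.

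Define $\ell^\theta$ from $X^\theta$ as $\ell_z$ was defined from $X_z$. Differentiating in $\theta$ gives
$$a(p)=\int_0^1\Big(\ell^\theta(p)\,E[S(X^\theta)D]+E\big[(p-X^\theta)^\top S(X^\theta)D\big]\,E\nu(X^\theta)\Big)d\theta .$$
We have $|\ell^\theta(p)|\lesssim r$. By Jensen's inequality, (14), (15) and (10), the squared $P$-seminorm of the first term is at most a constant times
$$r^2\cdot\frac mr\cdot\varepsilon^2\,\frac{EW(X^\theta)}r=m\varepsilon^2EW(X^\theta).$$
By (13), $p-X^\theta$ is within $O(\varepsilon)$ of the kernel of $S(X^\theta)$. So the corresponding bound for the second term is
$$\varepsilon^4E\|S(X^\theta)\|^2\cdot\frac mr\lesssim m\varepsilon^2EW(X^\theta).$$
The density bound now yields (9).

Suppose next that $\varepsilon=r$, so that $a(p)=-\ell_z(p)\nabla\ell_z$. Write $X=X_z$. By (14),
$$\|a(p)\|_P^2\lesssim r^2\big(m+E\delta_{\nu(X)}(q)\big).$$
From $\delta_{\nu(x)}(q)=\nu(x)\cdot(p-q)-\nu(x)\cdot(p-\Pi x)$ we get $E\delta_{\nu(X)}(q)\le\rho(p)-\ell_z(p)$. Let $X'$ be uniform on $p+rB$ and independent of $X$. Every convex combination of $X$ and $X'$ lies in $Q^*$ and has density $O(r^{-d})$. Convexity of $\rho-\ell_z$, Taylor's formula and (10) give
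$$\rho(p)-\ell_z(p)\le E\big[\rho(X')-\rho(X)-\nu(X)\cdot(X'-X)\big]\lesssim r^{2-d}\int_{Q^*}W .$$
Since $r^2\le h\le m$ and $G_z=Q^*$, this proves (9) in the remaining case. □

We now aggregate over coarse approximations and chain the finer ones. This two-level scheme is that of Gaillard and Gerchinovitz [7]. The gain over their bound comes from (9).

**Theorem 4.** *For $d\ge3$, we have $V_d(T)\lesssim T^{(2d-5)/(2d-3)}\ln^4T$.*

*Proof.* By (2), at a cost $O(1)$ we may enlarge each expert to a convex body $K\subseteq2B$ with smooth boundary. Bronshtein's theorem provides $\exp(O(h^{(1-d)/2}))$ sets such that each $K$ has one of them, say $Y$, with $K\subseteq Y\subseteq K+hB$. Call $(Y,F)$, with $F=f_{\sqrt h}$, the *type* of $K$. By Lemma 3(a), the number $N$ of types satisfies
$$\ln N\lesssim h^{(1-d)/2}\lambda^2\le h^{5-2d}\lambda^2 .$$

For each type we find a strategy with predictions in $B$ whose loss exceeds that of every body of the type by at most
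$$C\lambda^4\big(Th^2+h^{5-2d}\big),\tag{16}$$
provided that all outcomes lie in $Y$. This suffices. The square loss on $B$ is $\frac18$-exp-concave, so the exponentially weighted average of the $N$ strategies loses at most $8\ln N$ more than the best of them [4, Chap. 3]. If $K$ contains the outcomes, so does its $Y$. Finally, $Th^2$ and $h^{5-2d}$ both have order $T^{(2d-5)/(2d-3)}$.

Fix a type. Apply Lemma 1 on $Y\cap B$, with $\Phi$ the infimum of $L_T(K)$ over all bodies of the type. In a random play, every $P_t$ is supported on $K+hB$ for every such $K$, so (9) applies. The sum $\sum_t\xi_t\cdot(F(p_t)-\mu_t)$ has mean zero and does not depend on $K$. By (3), it remains to bound the expected supremum over $K$ of
$$\sum_t\big(2\,\xi_t\cdot(q_t-F(p_t))-|q_t-\mu_t|^2\big).\tag{17}$$

Let $\Sigma_t$ be the covariance matrix of $P_t$, let $\Sigma_t^+$ be its pseudoinverse, and put $w_t=\xi_t^\top\Sigma_t^+\xi_t$. The conditional mean of $w_t$ is at most $d$. Almost surely, $(v\cdot\xi_t)^2\le w_t\,v^\top\Sigma_tv$ for all $v$.

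We need two families of inequalities. First, for every $a\in\mathcal A$, with $a_t=a(p_t)$, and every power of two $\eta\in[T^{-C},T^C]$,
$$\sum_t(a_t\cdot\xi_t)\,\mathbf 1\{\eta\,a_t\cdot\xi_t\le1\}\le\eta\sum_ta_t^\top\Sigma_ta_t+C\lambda/\eta .\tag{18}$$
Second, for every possible $f_h$, with $m_t=h+|f_h(p_t)-\mu_t|$,
$$\sum_t\min(1,w_tm_t)\le2d\sum_tm_t+Ch^{1-d}\lambda^2 .\tag{19}$$
Both come from exponential supermartingales. For (18), use $\exp(x\mathbf 1\{x\le1\})\le1+x+x^2$ on $\mathbb R$. For (19), use $e^x\le1+2x$ on $[0,1]$. By Markov's inequality and the counts in Lemma 3, all these inequalities hold together with probability at least $1-1/T$. The exceptional event contributes $O(1)$ to the expectation.

Assume (18) and (19), and fix $K$. By Lemma 3(a), $m_t$ and $h+|q_t-\mu_t|$ agree up to constant factors. So $a_t^\top\Sigma_ta_t\lesssim c_am_t$ for every summand $a$ of $f_\varepsilon-f_{2\varepsilon}$. For this summand, use (18) with $\eta$ within a factor two of $\kappa h/c_a$, where $\kappa$ is a small constant.

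If $\varepsilon\ge h$, the indicator in (18) removes nothing, because $|a_t|\lesssim\varepsilon$ and $c_a\ge\varepsilon^2$. If $\varepsilon<h$, a removed term is at most
$$\min\big(|a_t\cdot\xi_t|,\ \eta(a_t\cdot\xi_t)^2\big)\lesssim h\min(1,w_tm_t).$$
In each trial at most one summand of a given scale is nonzero. Adding the summands and using (19), $\varepsilon\ge h^2$ and $d\geq3$, we obtain
$$\begin{aligned}\sum_t\xi_t\cdot(f_\varepsilon-f_{2\varepsilon})(p_t)&\lesssim h\sum_tm_t+h^{2-d}\lambda^2+\frac\lambda h\sum_ac_a\\&\lesssim h\sum_tm_t+h^{5-2d}\lambda^3 .\end{aligned}$$
There are $O(\lambda)$ scales, and $|q_t-f_{h^2}(p_t)|\lesssim h^2$. Hence (17) is at most
$$C\lambda Th^2+C\lambda^4h^{5-2d}+\sum_t\big(C\lambda h\,|q_t-\mu_t|-|q_t-\mu_t|^2\big).$$
Each term of the last sum is at most a constant times $\lambda^2h^2$. This proves (16). □

## 5 Conclusion

That an unknown outcome range costs only a constant is a property of the line. In every higher dimension, empirical clipping has linear relative loss, and no strategy has bounded relative loss. The optimal cost satisfies
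$$c\ln T\le V_2(T)\le C\ln^4T,$$
$$c\,T^{\frac{2d-5}{2d-3}}\le V_d(T)\le C\,T^{\frac{2d-5}{2d-3}}\ln^4T\qquad(d\ge3).$$
The construction in Theorem 2 explains the exponent. Shifts of size $\varepsilon$ pay off for Nature on a band of normals of width $\sqrt\varepsilon$, and this band has room for about $\varepsilon^{3/2-d}$ independent shifts.

Two questions remain open. We have not determined the exact powers of $\ln T$, and in particular we do not know whether $V_2(T)=O(\ln T)$. Also, our strategies come from minimax duality and from aggregation over large nets, so they are not computationally efficient.
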